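# Trading constraints for states in Markov decision processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A constrained Markov Decision Process (MDP) with average costs is solved by a Linear Program that has one extra inequality for each constraint. We ask whether a constraint can be saved by passing to a larger MDP, with any multichain structure, whose running cost is an affine function of the original one. For every fixed $K\ge1$ we construct a model with $K$ constraints, three actions and $O(n)$ states for which this is exponentially expensive. Any such replacement that has fewer than $K$ constraints, and reproduces the optimal value within $8^{-n}$ for all costs bounded by one, has $2^{\Omega(n)}$ state-action pairs. This order is best possible. In contrast, if there are $n$ states and two actions, and the transitions do not depend on the action, then one constraint can always be removed exactly, using $O(n^4\log n)$ state-action pairs.

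**Keywords:** Multichain Markov Decision Processes, constraints, state-action frequencies, linear programming, Lagrange multipliers, extended formulations.

## INTRODUCTION

Finite MDPs with constraints on expected average costs are solved by the Linear Program of Hordijk and Kallenberg [9]. Its variables are the state-action frequencies $z$ and a second family $\zeta$, which does not enter the objective. Altman and Spieksma [1] gave $\zeta$ a stochastic meaning. They also derived the program from a Lagrange formulation with one multiplier per constraint, extending the single constraint approach of Beutler and Ross [3].

Thus two devices shape the set of feasible frequencies: the multichain dynamics, through $\zeta$, and the constraints. We ask whether the first can do the work of the second. Can a richer state space turn $K$ constraints into one, or one into none? There are known ways of absorbing constraints into the state, by recording a budget [13] or a multiplier [4], but they lead to continuous state spaces. We allow any finite model, and require only that it be independent of the cost to be minimized, which it receives through an affine map.

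Our first result is that the number of constraints defines a strict hierarchy. For every fixed $K$, passing from $K$ constraints to $K-1$ can increase the size from $O(n)$ to $2^{\Omega(n)}$. This happens already for three actions and independent, identically distributed states, and it persists if an exponentially small error is allowed. The constraints of the new model need not be related to the old ones.

Our second result shows that the example needs its three actions. With two actions and uncontrolled transitions, one constraint with arbitrary real data can be removed exactly at polynomial expense.

The closest earlier results are lower bounds for Dynamic Programming in combinatorial optimization. Jerrum and Snir [10] treated tropical circuits, Fiorini and Pashkovich [5] uncapacitated networks, and Hertrich and Stargalla [8] tropical circuits with multiplication by positive constants. These objects correspond to deterministic or acyclic decision processes without constraints. A typical hard instance is the bipartite matching polytope, which has $n^2$ variables and $n$ side constraints and needs size $2^{\Omega(n)}$. Here a single constraint suffices, and the exponent is linear in the number of variables. Moreover, the competing model may have random transitions, cycles, several recurrent classes and constraints of its own. We know of no earlier bound that separates $K$ constraints from $K-1$. Bounds through extension complexity [7] cannot do so, since our polytopes have only $O(n)$ facets.

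Two ideas are borrowed for the lower bound. Attaching dual potentials to the nodes of a formulation appears in [5], and degenerate vertices serve as an obstruction in Kaibel and Walter [11]. Our additions are an estimate for medians along the flows $z$ and $\zeta$, and the elimination of the multipliers.

Sections 1 and 2 give the model and the results. Section 3 constructs the example and Section 4 studies medians. The lower bound is proved in Section 5 and the upper bound in Section 6. A counting argument is left to the Appendix.

## 1. MODEL AND ASSUMPTIONS

A *model* $\mathcal M$ consists of a finite state space, a finite nonempty set of actions in each state, transition probabilities $P_{xay}$, an initial distribution $\beta$, and $K\ge0$ constraint costs $d^k$ with bounds $V_k$. Its *size* is the number of state-action pairs. No ergodic assumption is made.

Given a cost $c$ on the state-action pairs, the problem is to minimize over all policies $u$

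$$\limsup_{T\to\infty}\frac1T E^u_\beta\sum_{t=1}^T c(X_t,A_t),$$

subject to the corresponding average of $d^k$ being at most $V_k$, for $k=1,\dots,K$. We always assume that a feasible policy exists, and we denote the optimal value by $C(c)$.

For a scalar or vector function $f$ of the state, put

$$\Delta f(x,a)=\sum_yP_{xay}f(y)-f(x).$$

For weights $z$ on the pairs, $\sum z\,f$ stands for $\sum_{x,a}z(x,a)f(x,a)$. Functions of the state are also regarded as functions of the pair. Inequalities between vectors are componentwise.

## 2. LINEAR PROGRAMS AND REPRESENTATIONS

Let $\Pi_\beta$ be the set of $(z,\zeta)\ge0$ such that, for every function $f$ of the state,

$$\sum z\,\Delta f=0, \tag{2.1a}$$

$$\sum\zeta\,\Delta f=\sum z\,f-\beta\cdot f. \tag{2.1b}$$

Taking indicator functions gives the usual equations, (2.1) of [1]. Taking $f=1$ shows that $z$ sums to one. Nonnegative weights that satisfy (2.1a) are called a *flow*. Put

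$$F=\{z:\ (z,\zeta)\in\Pi_\beta\text{ for some }\zeta,\ \ d^k\cdot z\le V_k\text{ for all }k\}.$$

We use the theorem of [9] (see also [12] and [1, Section 5]) that

$$C(c)=\min_{z\in F}c\cdot z .$$

Since $z$ sums to one, we may take $V_k=0$ by shifting $d^k$.

**Definition:** A model $\mathcal M'$, with value function $C'$, is an *$\epsilon$-representation* of $\mathcal M$ if there is an affine map $T$, from costs of $\mathcal M$ to costs of $\mathcal M'$, such that

$$|C'(Tc)-C(c)|\le\epsilon\qquad\text{whenever }\|c\|_\infty\le1 .$$

It is *exact* if $\epsilon=0$.

In particular, $\mathcal M'$ is an exact representation if $F$ is a linear image of its polytope $F'$. The constant part of $T$ allows penalties of any magnitude. Some restriction on $T$ is needed: the optimal Lagrange multipliers remove all constraints for one given $c$, but they depend on $c$ nonlinearly.

**Theorem 1:** *For every $K\ge1$ there is $\gamma>0$ such that for all large $n$ there is a model $\mathcal M_n$ with the following properties.*

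*(i) It has $K$ constraints, $O(n)$ states and three actions. Its states are independent and uniformly distributed under every policy. Its constraint costs are $0$ or $\pm1/w$ with integers $1\le w\le2^n$, and $V_k=0$.*

*(ii) Every $8^{-n}$-representation of $\mathcal M_n$ with fewer than $K$ constraints has size at least $2^{\gamma n}$.*

**Theorem 2:** *Suppose that a model has $n\ge2$ states, at most two actions in each state, transition probabilities that do not depend on the action, and $K\ge1$ constraints. Then it has an exact representation with $K-1$ constraints, deterministic transitions and size $O(n^4\log n)$.*

The implied constant in Theorem 2 is absolute. All other implied constants depend only on $K$.

**Remark 1 (sharpness):** For a model of size $N$, the polytope $F$ is the projection of a pointed polyhedron with $2N+K$ inequalities. It therefore has at most $2^{2N+K}$ vertices. A single state with one action per vertex is an exact representation without constraints. So the optimal size in Theorem 1 is $2^{\Theta(n)}$, whether the representation keeps $K-1$ constraints or none.

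**Remark 2 (accuracy):** For small $\epsilon$, take $n=\lfloor\log_8(1/\epsilon)\rfloor$. This gives a model of size $O(\log(1/\epsilon))$ whose $\epsilon$-representations with fewer constraints have size at least $\epsilon^{-\gamma/4}$. A power of $1/\epsilon$, such as arises from discretizing a budget, is therefore unavoidable.

**Remark 3 (the assumptions of Theorem 2):** Theorem 1 shows that three actions cannot be allowed. Controlled transitions cannot be allowed either. Split each choice in $\mathcal M_n$ into exactly two steps, each with at most two actions, and charge all costs at the second step. This halves the original frequencies, so an exact representation of the new model gives one of $\mathcal M_n$.

**Remark 4 (discounting):** Normalized occupation measures for a discount factor $\alpha$ are the frequencies of the model that restarts from $\beta$ with probability $1-\alpha$ at each step. Restarting does not change $\mathcal M_n$. Hence Theorem 1 also holds if either model, or both, uses the normalized discounted criterion, with arbitrary discount factors.

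## 3. THE CONSTRAINED MODEL

Fix $K$, and put

$$q=K+4,\qquad D=32q^2,\qquad W=2^n,\qquad L=72W^2 .$$

Let $I_1,I_2$ be disjoint sets of $n$ vertices. Join them by $D$ perfect matchings, regarded as colours, with parallel edges allowed. Let $E$ be the set of edges. We choose the matchings so that

(G) any subsets of $I_1$ and $I_2$ with at least $n/(4q)$ elements each are joined by an edge.

For independent random matchings, a given pair of such subsets fails with probability at most $e^{-Dn/(16q^2)}=e^{-2n}$. There are at most $4^n$ pairs, so the choice is possible.

Put $I=I_1\cup I_2\cup E$. Give each vertex $i$ an integer weight $w_i\in[1,W]$, and define $d(\cdot,a)$ for the actions $a=0,1,2$ as follows.

| | $a=0$ | $a=1$ | $a=2$ |
|---|---|---|---|
| $i\in I_1$ | $0$ | $1$ | $1/w_i$ |
| $j\in I_2$ | $0$ | $-1$ | $1/w_j$ |
| $e=ij\in E$ | $0$ | $-1/w_i$ | $-1/w_j$ |

The model $\mathcal M_n$ has the $\bar n=K(D+2)n$ states $(k,i)\in\{1,\dots,K\}\times I$. The initial distribution and all transition distributions are uniform. The cost $d^k$ equals $d$ on the block $\{k\}\times I$ and vanishes elsewhere.

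Let $\mathcal H$ be the affine space of real arrays $p(k,i,a)$ with $\sum_ap(k,i,a)=1$ for all $k,i$. Call $p\in\mathcal H$ *feasible* if $p\ge0$ and $d^k\cdot p\le0$ for all $k$. By (2.1),

$$F=\{p/\bar n:\ p\text{ feasible}\}.$$

Representations will be tested on a random vector of actions $v\in\{0,1,2\}^I$. Each vertex picks a colour, independently and uniformly. An edge is *active* if both its ends pick its colour. Active edges are vertex-disjoint. For each active edge $e=ij$, independently, choose $(v_i,v_j,v_e)$ uniformly from

$$(0,0,0),\quad(1,1,0),\quad(2,0,1),\quad(0,2,2). \tag{3.1}$$

All other coordinates are $0$. Each triple has total cost zero, so

$$\sum_{i\in I}d(i,v_i)=0. \tag{3.2}$$

For $\lambda\in\mathbb R^I$, let $m(\lambda)$ be the median of $(\lambda_i)_{i\in I_1}$, taken as the mean of the two middle entries when $n$ is even. The *spread* $s(\lambda)$ is the $\lceil n/q\rceil$-th largest of the numbers $|\lambda_i-m(\lambda)|$, $i\in I_1$. For real $t$ we have $m(t\lambda)=t\,m(\lambda)$ and $s(t\lambda)=|t|s(\lambda)$.

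The next lemma says that (3.2) is essentially the only relation of its form that $v$ is likely to satisfy. It is proved in the Appendix.

**Lemma 3:** *There is $\alpha=\alpha(K)>0$ such that for all large $n$ the weights can be chosen with the following properties.*

*(i) For all $\lambda\in\mathbb R^I$ and $\kappa\in\mathbb R$,*

$$P\Big\{L\,\Big|\kappa-\sum_{i\in I}\lambda_i\,d(i,v_i)\Big|<s(\lambda)\Big\}\le2^{-\alpha n}.$$

*(ii) For every $S\subset I_1$ with $|S|\ge n/2$ and all actions $(a_i)_{i\in S}$,*

$$P\{v_i=a_i\text{ for all }i\in S\}\le2^{-\alpha n}.$$

We fix such weights from now on.

## 4. MEDIANS AND FLOWS

The median is not additive, but it is nearly so on vectors of small spread. If $\lambda^1+\dots+\lambda^r=0$ and $r\le q$, then

$$\Big|\sum_jm(\lambda^j)\Big|\le\sum_js(\lambda^j). \tag{4.1}$$

Indeed, for each $j$ fewer than $n/q$ indices $i\in I_1$ satisfy $|\lambda_i^j-m(\lambda^j)|>s(\lambda^j)$. So some index is exceptional for no $j$, and we evaluate the relation at that index.

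We need this estimate for much longer relations. Let $B$ be a real vector space with linear maps $\lambda:B\to\mathbb R^I$ and $R:B\to\mathbb R$. Write $m(b)=m(\lambda(b))$, and call $b$ *regular* if

$$s(\lambda(b))\le L|Rb|.$$

Multiples of regular vectors are regular.

Let $b$ be a $B$-valued function on the states of an MDP, with the states ordered in any way. Its *increments* are the vectors

$$b(y)-b(x)\qquad\text{and}\qquad\sum_{y'\le y}P_{xay'}\big(b(y')-b(x)\big),$$

for all $x,y,a$. They include the vectors $\Delta b(x,a)$.

**Lemma 4:**

*(i) Let $b_j$ be finitely many regular vectors that span a space of dimension less than $q$. If $t_j\ge0$ and $\sum t_jb_j=0$, then*

$$\Big|\sum t_j\,m(b_j)\Big|\le L\sum t_j|Rb_j| .$$

*(ii) Let $z$ be a flow in an MDP with at most $M$ states. If all increments of $b$ are regular, then*

$$\Big|\sum z\,m(\Delta b)\Big|\le4M^2L\sum z\,|R\,\Delta b| .$$

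**Proof:** (i) The cone $\{t\ge0:\sum t_jb_j=0\}$ is generated by vectors with at most $q$ nonzero entries. Apply (4.1) to each generator and add.

(ii) Put $\psi=Rb$, $Q=\sum z|\Delta\psi|$ and $f(x,y)=\sum_az(x,a)P_{xay}$. Fix a state $x_0$ and let $G=|\psi-\psi(x_0)|$. By convexity, $\Delta G\ge-|\Delta\psi|$. In the identity $\sum z\,\Delta G=0$, the terms at $x_0$ add up to

$$\sum_yf(x_0,y)\,|\psi(y)-\psi(x_0)|,$$

and the remaining terms add up to at least $-Q$. Summing over $x_0$ gives

$$\sum_{x,y}f(x,y)\,|\psi(y)-\psi(x)|\le MQ. \tag{4.2}$$

Next suppose that $b_1,\dots,b_r$ and all their initial partial sums are regular. Adding one term at a time and using (4.1) with three vectors, we get

$$\Big|m\Big(\sum_jb_j\Big)-\sum_jm(b_j)\Big|\le2rL\sum_j|Rb_j| . \tag{4.3}$$

Apply (4.3) to $\Delta b(x,a)=\sum_yP_{xay}(b(y)-b(x))$, and sum with weights $z$. By (4.2), $\sum z\,m(\Delta b)$ differs by at most $2M^2LQ$ from

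$$\sum_{x,y}f(x,y)\,m\big(b(y)-b(x)\big). \tag{4.4}$$

By (2.1a), $f$ is a circulation, hence a nonnegative combination of simple cycles. Along a cycle the differences of $b$ sum to zero, and their partial sums are again differences of $b$. Applying (4.3) to each cycle and then (4.2), we find that (4.4) is at most $2M^2LQ$ in absolute value. ■

The bound involves neither the total mass of the flow nor the smallest transition probability. This is why it can be applied to $\zeta$.

## 5. THE LOWER BOUND

We prove Theorem 1, with $\gamma=\min(\alpha,1)/3$ and $\epsilon=8^{-n}$. Suppose that $\mathcal M'$ is an $\epsilon$-representation of $\mathcal M_n$ of size $N<2^{\gamma n}$, with fewer than $K$ constraints. Adding trivial constraints, we may write them as $f^j\cdot z\le0$, $j=1,\dots,K-1$. In this section $x$, $\beta$, $\Delta$, $z$ and $\zeta$ refer to $\mathcal M'$.

The plan is as follows. At a random deterministic policy of $\mathcal M_n$, the tight inequalities satisfy $K$ linear relations. Since $\mathcal M'$ has only $K-1$ multipliers, one combination of these relations is inherited by its dual variables. Lemma 3 then shows that the dual variables have small spread. Their medians therefore telescope along $z$ and $\zeta$, which gives a contradiction.

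### 5.1. Dual solutions

Consider the following affine functions on $\mathcal H$:

$$\Phi_0=0,\qquad\Phi_k(p)=-d^k\cdot p\quad(1\le k\le K),\qquad\Phi_{kia}(p)=p(k,i,a).$$

Let $\mathcal L$ be their index set and $B=\mathbb R^{\mathcal L}$. Then $|\mathcal L|\le4\bar n$. On $\mathcal H$ we can write $\Phi_l(p)=c_l\cdot p+\kappa_l$, where $c_l$ sums to zero over the three actions of each state. The table in Section 3 shows that $\|c_l\|_\infty\le1$.

Write $(Tc)(x,a)=\theta_0(x,a)+c\cdot\theta(x,a)$, and let $p_{xa}$ be the orthogonal projection of $\bar n\,\theta(x,a)$ on $\mathcal H$. Each $c_l$ is parallel to $\mathcal H$, so $c_l\cdot p_{xa}=\bar n\,c_l\cdot\theta(x,a)$. Put $\delta=\bar n\epsilon$, and define $r(x,a)\in B$ by

$$r_l(x,a)=\bar n\,(Tc_l)(x,a)+\kappa_l+\delta=\Phi_l(p_{xa})+\bar n\,\theta_0(x,a)+\delta. \tag{5.1}$$

Since $\Phi_l\ge0$ at feasible points, the definition of a representation gives $\sum z\,r_l\ge0$ for all $z\in F'$.

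Conversely, let $p$ be feasible. Then

$$\max_{\|c\|_\infty\le1}\ \min_{z\in F'}\ \big[\,Tc\cdot z-c\cdot p/\bar n\,\big]\le\epsilon .$$

By the minimax theorem, a single $z\in F'$ makes the bracket at most $\epsilon$ for all such $c$. This $z$ satisfies

$$\sum z\,r_l\le\Phi_l(p)+2\delta\qquad\text{for all }l\in\mathcal L. \tag{5.2}$$

For each $l$, take an optimal dual solution of the Linear Program of $\mathcal M'$ with cost $r_l$. Collecting these solutions over $l$, we obtain vectors $g(x),h(x)\in B$ and multipliers $\nu^j\in B$, $\nu^j\ge0$, such that

$$\sigma:=r+\sum_jf^j\nu^j+\Delta h-g\ge0,\qquad\tau:=\Delta g\ge0,\qquad\beta\cdot g=0. \tag{5.3}$$

Duality gives $\beta\cdot g\ge0$, and we have lowered each component of $g$ by a constant to obtain equality.

Let $(z,\zeta)$ be feasible for $\mathcal M'$, with slacks $\xi_j=-f^j\cdot z\ge0$. By (2.1) and (5.3),

$$\sum z\,\sigma+\sum\zeta\,\tau+\sum_j\xi_j\nu^j=\sum z\,r. \tag{5.4}$$

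### 5.2. Eliminating the multipliers

Let $v=(v^1,\dots,v^K)$ consist of independent copies of the random vector of Section 3. Put $p^v(k,i,a)=1\{a=v_i^k\}$. This array is feasible by (3.2).

Call $l$ *tight* if $\Phi_l(p^v)=0$. The tight indices are $0,1,\dots,K$ and the triples $(k,i,a)$ with $a\ne v^k_i$. Let $\|b\|_v$ be the sum of $|b_l|$ over the tight indices. For $b\in B$ define

$$\lambda_i^k(b)=\sum_a(b_{kia}-b_0),$$

$$R^kb=b_k-b_0+\sum_{i,a}\big(d(i,a)-d(i,v_i^k)\big)(b_{kia}-b_0).$$

Only tight coordinates occur in $R^k$. By this observation, (3.2) and (5.1),

$$|R^kb|\le5|I|\,\|b\|_v,\qquad R^kr(x,a)=0,\qquad\lambda^k(r(x,a))=(1,\dots,1). \tag{5.5}$$

For a fixed $b$, the number $R^kb$ has the form $\kappa-\sum_i\lambda_i^k(b)\,d(i,v^k_i)$, where $\kappa$ does not depend on $v$. By Lemma 3(i), except with probability $2^{-\alpha n}$,

$$s(\lambda^k(b))\le L|R^kb|. \tag{5.6}$$

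If also $b\ge0$, then except with probability $2^{-\alpha n}$,

$$m(\lambda^k(b))\le3\|b\|_v. \tag{5.7}$$

To see this, note that at least $n/2$ vertices $i\in I_1$ have an action $a_i$ with $b_{kia_i}\ge m(\lambda^k(b))/3$. If $v^k_i\ne a_i$ for one of them, then (5.7) holds. So Lemma 3(ii) applies.

We also need an *extended MDP*. Add to $\mathcal M'$ a state $o$. Give each old state an extra action "stop" that leads to $o$, and give $o$ one action, whose transition distribution is $\beta$.

Let $\mathcal N$ be the span of the $\nu^j$. Consider a set $J\subset\{1,\dots,K\}$ and a value of $v^J=(v^j)_{j\in J}$ for which the functionals $R^j$, $j\in J$, are linearly independent on $\mathcal N$. For each such pair, fix a linear map $\pi:B\to B$ with

$$\pi b-b\in\mathcal N,\qquad R^j\pi b=0\quad(j\in J).$$

Put $\hat h=\pi h$, $\hat g=\pi g$ and $\hat g(o)=0$. Define $\mu$ and $\mu'$ by

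$$\sigma=r+\mu+\Delta\hat h-\hat g,\qquad\tau=\mu'+\Delta\hat g. \tag{5.8}$$

By (5.3), all values of $\mu$ and $\mu'$ lie in $\mathcal N$, and $\beta\cdot\hat g=0$.

Form the list consisting of:

- the vectors $\nu^j$ and all values of $\sigma,\tau,\mu,\mu'$;
- the increments of $\hat h$ in $\mathcal M'$;
- the increments of $\hat g$ in the extended MDP.

This list has $O(N^2)$ members and depends only on $J$ and $v^J$. For $k\notin J$ it is therefore independent of $v^k$.

Take a union bound over $J$, over $k\notin J$, and over the list. Since $O(N^2)2^{-\alpha n}<1$ for large $n$, **there is a $v$ such that, for every admissible $J$ and every $k\notin J$, (5.6) holds on the whole list and (5.7) holds for the $\nu^j$ and all values of $\sigma,\tau$.** Fix this $v$.

Since $\dim\mathcal N<K$, the functionals $R^1,\dots,R^K$ are linearly dependent on $\mathcal N$. Choose a minimal dependent subfamily. Write its dependence relation as

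$$\bar R=\sum_j\omega_jR^j,\qquad\bar R=0\text{ on }\mathcal N,\qquad\max_j|\omega_j|=\omega_k=1 .$$

Let $J$ be the subfamily with $k$ removed. It is admissible by minimality, and its map $\pi$ satisfies

$$R^k\pi b=\bar R\pi b=\bar Rb\qquad(b\in B). \tag{5.9}$$

From now on we use this $\pi$, and we take $R=R^k$ and $\lambda=\lambda^k$ in Section 4. Every member of the list is regular. By (5.5), each $r(x,a)$ is regular too, and has median $1$.

### 5.3. The values of $R$ are small

Choose $(z,\zeta)$ feasible for $\mathcal M'$ so that (5.2) holds with $p=p^v$. Sum (5.4) over the tight indices. All terms on the left are nonnegative, so

$$\sum z\|\sigma\|_v+\sum\zeta\|\tau\|_v+\sum_j\xi_j\|\nu^j\|_v\le8\bar n^2\epsilon. \tag{5.10}$$

Put $\rho=40\bar n^3\epsilon$. By (5.5),

$$\sum z|R\sigma|+\sum\zeta|R\tau|+\sum_j\xi_j|R\nu^j|\le\rho, \tag{5.11}$$

and the same holds with $\bar R$ in place of $R$.

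Let $\phi=R\hat g$ and $\psi=R\hat h$. By (5.9), $\phi=\bar Rg$ and $\psi=\bar Rh$. Applying $\bar R$ to (5.3) gives

$$\bar R\sigma=\Delta\psi-\phi,\qquad\bar R\tau=\Delta\phi. \tag{5.12}$$

We must bound the two terms of $\bar R\sigma$ separately. Since $\Delta g_l\ge0$ and $\sum z\,\Delta g_l=0$, we have $\Delta g_l=0$ on the support of $z$. Hence

$$0=\sum z\,\Delta(g_l^2)=\sum_{x,a,y}z(x,a)P_{xay}\big(g_l(y)-g_l(x)\big)^2 .$$

So $g$ is constant along the transitions used by $z$, and so is $\chi=\operatorname{sgn}\phi$. It follows that $\sum z\,\chi\,\Delta\psi=\sum z\,\Delta(\chi\psi)=0$. Multiplying the first equation of (5.12) by $\chi$ and summing gives $\sum z|\phi|=-\sum z\,\chi\,\bar R\sigma$. Therefore

$$\sum z|\phi|\le\rho,\qquad\sum z|\Delta\psi|\le2\rho,\qquad\sum\zeta|\Delta\phi|\le\rho. \tag{5.13}$$

Finally, (5.8) and (5.12) give $R\mu=R\sigma-\bar R\sigma$ and $R\mu'=R\tau-\bar R\tau$. Thus

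$$\sum z|R\mu|+\sum\zeta|R\mu'|\le2\rho. \tag{5.14}$$

### 5.4. Adding up the medians

Write $\approx$ for equality up to $O(N^2L\rho)$. Each error below is bounded by means of (5.11), (5.13) and (5.14).

The two relations in (5.8) have at most $5\le q$ terms. Applying (4.1) to them and summing with weights $z$ and $\zeta$ respectively, we get

$$\sum z\,m(\sigma)\approx1+\sum z\,m(\mu)+\sum z\,m(\Delta\hat h)-\sum z\,m(\hat g), \tag{5.15}$$

$$\sum\zeta\,m(\tau)\approx\sum\zeta\,m(\mu')+\sum\zeta\,m(\Delta\hat g). \tag{5.16}$$

Lemma 4(ii), for the flow $z$ and the function $\hat h$, gives

$$\sum z\,m(\Delta\hat h)\approx0. \tag{5.17}$$

In the extended MDP, put weight $\zeta$ on the old actions, weight $\sum_az(x,a)$ on stopping at $x$, and weight $1$ on the action at $o$. By (2.1b) this is a flow. Here $\Delta\hat g$ equals $-\hat g(x)$ when stopping at $x$, and equals $0$ at $o$. Lemma 4(ii) gives

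$$\sum\zeta\,m(\Delta\hat g)-\sum z\,m(\hat g)\approx0. \tag{5.18}$$

Substitute (5.8) into (5.4) and use (2.1). The result is

$$\sum z\,\mu+\sum\zeta\,\mu'+\sum_j\xi_j\nu^j=0 .$$

All vectors in this relation lie in $\mathcal N$, so Lemma 4(i) gives

$$\sum z\,m(\mu)+\sum\zeta\,m(\mu')+\sum_j\xi_j\,m(\nu^j)\approx0. \tag{5.19}$$

Combining (5.15)–(5.19), we obtain

$$\sum z\,m(\sigma)+\sum\zeta\,m(\tau)+\sum_j\xi_j\,m(\nu^j)\approx1 .$$

By (5.7) and (5.10), the left side is at most $24\bar n^2\epsilon\le\rho$. Consequently

$$1=O(N^2L\rho)=O\big(2^{2n/3}\cdot4^n\cdot n^3\cdot8^{-n}\big),$$

which is false for large $n$. This proves Theorem 1. ■

**Remark 5:** The proof treats fixed $K$ and an exponentially small error. We leave open the required size when the error is fixed and $K$ grows.

## 6. REMOVING A CONSTRAINT WHEN THERE ARE TWO ACTIONS

We prove Theorem 2. The counting of carries below is in the spirit of Beimel and Weinreb [2], and the replacement of real weights by integer ones is in the spirit of Frank and Tardos [6].

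A *diagram* for a polytope is an acyclic directed graph with a source, a sink and vector labels on its arcs. We require that all source-sink paths have the same length and that the polytope be the convex hull of their label sums. Placing diagrams in series gives the Minkowski sum. Linear images need no extra arcs, a translation needs one, and a segment needs two.

For $w\in\mathbb R^m_+$ and $S\subset\{1,\dots,m\}$, write $w(S)=\sum_{i\in S}w_i$. For $0\le V\le\sum_iw_i$, put

$$H(w,V)=\Big\{y:\ 0\le y\le w,\ \sum_iy_i=V\Big\}.$$

Every vertex of $H(w,V)$ has the form

$$y_i=w_i\ \ (i\in S),\qquad y_j=V-w(S),\qquad y_i=0\ \text{ otherwise}, \tag{6.1}$$

where $j\notin S$ and $w(S)\le V\le w(S\cup\{j\})$.

**Lemma 5:** *For all real data, $H(w,V)$ has a diagram with $O(m^4\log(m+1))$ arcs.*

**Proof:** First let $V$ and the $w_i$ be integers, with $w_i\le U$. Split $w_i$ into *coins* as follows. Take $1,2,\dots,2^{b-1}$, with $b$ maximal subject to $2^b-1\le w_i$, and add the powers of two in the binary expansion of the remainder. Each denomination occurs at most twice, and every integer in $[0,w_i]$ is a sum of some of these coins.

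A coin of value $2^b$ belonging to $i$ contributes $2^b$ to coordinate $i$. The vertices (6.1) are integral. Hence $H(w,V)$ is the convex hull of the vectors given by selections of coins with total value $V$.

Process all coins in increasing order of value, accepting or rejecting each. A node of the diagram records the position in this order and the amount accepted so far. Suppose the next coin has value $2^b$. The amount so far is less than $4m2^b$, and it can be completed to $V$ only if it is congruent to $V$ modulo $2^b$. So at most $4m$ nodes are needed at each position, and the diagram has $O(m^2\log(U+1))$ arcs.

For real data, consider the cone of pairs $(w',V')$ with $w'\ge0$ such that, for every $S$,

$$w'(S)\le V'\ \text{ if }w(S)\le V,\qquad w'(S)\ge V'\ \text{ if }w(S)\ge V .$$

On this cone $0\le V'\le\sum_iw'_i$, so it is pointed. It is defined by inequalities with coefficients $0,\pm1$. By Cramer's rule, its extreme rays have integer generators with entries at most $m!$. By Carathéodory's theorem,

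$$(w,V)=\sum_rt_r\,(w^r,V^r),\qquad t_r\ge0,$$

with at most $m+1$ such generators. We claim that

$$H(w,V)=\sum_rt_r\,H(w^r,V^r).$$

The right side is clearly contained in the left. Conversely, formula (6.1) is linear in the data, and with the same $S$ and $j$ it defines a point of each $H(w^r,V^r)$. So every vertex of the left side lies in the right side.

Each summand has a diagram with $O(m^3\log(m+1))$ arcs. Place these diagrams in series. ■

**Proof of Theorem 2:** When the transitions do not depend on the action, (2.1) involves only the state marginals of $z$ and $\zeta$. It fixes the marginal of $z$ to be $\beta P^*$, where $P^*$ is the Cesàro limit of the powers of the transition matrix. So $z$ is an affine function of an arbitrary vector $p\in[0,1]^n$, where $p_x$ is the probability of an action with the larger value of $d^K$ in state $x$.

The last constraint becomes $\sum_xw_xp_x\le V$, with $w_x\ge0$ and $V\ge0$. Put $y_x=w_xp_x$ whenever $w_x>0$, and introduce a slack variable in $[0,V]$. The set $G$ of frequencies satisfying the last constraint is then an affine image of the product of a cube and a polytope $H(w,V)$ with $m\le n+1$. By Lemma 5, $G$ has a diagram with $O(n^4\log n)$ arcs.

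Delete the nodes that lie on no source-sink path, and identify the sink with the source. This gives a deterministic MDP, whose actions are the arcs and which starts at the source. Its simple cycles are exactly the former source-sink paths. Its frequency polytope is therefore the convex hull of their incidence vectors, divided by their common length. The labels, multiplied by that length, define a linear map $\Lambda$ from this polytope onto $G$.

Give the new model the constraints $(\Lambda^{\mathsf T}d^k)\cdot z'\le V_k$ for $k<K$, and put $Tc=\Lambda^{\mathsf T}c$. Then $\Lambda F'=F$, so the representation is exact. ■

## APPENDIX

### Proof of Lemma 3

Vertex-disjoint edges are active independently, each with probability $D^{-2}$.

For (ii), consider the edges of the first colour that meet $S$. Given the colours picked, each active one has $v_i=a_i$ with probability at most $1/2$, independently. So the probability in (ii) is at most $(1-1/(2D^2))^{n/2}$.

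For (i), put $r=\lfloor n/(12q)\rfloor$. The event is empty if $s(\lambda)=0$, so we may rescale to $s(\lambda)=2$. The event then says that $\sum_i\lambda_id(i,v_i)$ lies in a given open interval of length

$$\eta=4/L=1/(18W^2).$$

**A matching on which $\lambda$ varies.** Changing signs if necessary, we may assume that at least $n/(2q)$ vertices of $I_1$ have $\lambda_i\ge m(\lambda)+2$. At least $n/2$ vertices of $I_1$ have $\lambda_i\le m(\lambda)$. At least half of $I_2$ lies weakly on one side of $m(\lambda)+1$.

Hence there are subsets of $I_1$ and $I_2$, each of size at least $n/(2q)$, between which $|\lambda_i-\lambda_j|\ge1$. By (G), a maximal matching between them has at least $n/(4q)\ge3r$ edges. Fix $3r$ of these edges.

For such an edge $e=ij$, the four triples (3.1) contribute to the sum the amounts

$$0,\qquad u_{e1}=\lambda_i-\lambda_j,\qquad u_{e2}=\frac{\lambda_i-\lambda_e}{w_i},\qquad u_{e3}=\frac{\lambda_j-\lambda_e}{w_j}.$$

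They satisfy

$$u_{e1}=w_iu_{e2}-w_ju_{e3},\qquad|u_{e1}|\ge1. \tag{A.1}$$

Call a list of numbers *separated* if the sums over any two different sublists differ by at least $\eta$. This is an approximate form of the dissociated sets used in Littlewood–Offord theory [14]. Choose a longest separated list of numbers $u_{e\iota}$ belonging to distinct edges among the $3r$.

**Case 1: the list has at least $r$ members.** Keep $r$ of them. Call one of their edges *live* if it is active and its triple is either $(0,0,0)$ or the triple corresponding to its listed number. The number $Z$ of live edges is binomial with parameters $r$ and $1/(2D^2)$.

Condition on the colours, on the set of live edges, and on the triples of all other edges. The sum is then a constant plus a uniformly random sublist sum of $Z$ separated numbers. At most one of the $2^Z$ choices falls in the interval. So the probability in (i) is at most

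$$E\,2^{-Z}=\big(1-1/(4D^2)\big)^r.$$

This bound and the bound for (ii) are at most $2^{-\alpha n}$, for a suitable $\alpha(K)>0$ and all large $n$.

**Case 2: the list has fewer than $r$ members.** We show that for most weight vectors $w$ this case occurs for no $\lambda$.

Pad the list with zeros to a vector $t\in\mathbb R^r$, and take $2r$ of the edges not used in it. By maximality, each of their numbers $u_{e\iota}$ is within $\eta$ of

$$\tilde u_{e\iota}=a_{e\iota}\cdot t\qquad\text{for some }a_{e\iota}\in\{0,\pm1\}^r .$$

By (A.1),

$$|\tilde u_{e1}-w_i\tilde u_{e2}+w_j\tilde u_{e3}|<3W\eta ,$$

and one of $|u_{e2}|,|u_{e3}|$ is at least $1/(2W)$. If it is the first, then $|\tilde u_{e2}|\ge1/(3W)$, and

$$\Big|w_i-\frac{\tilde u_{e1}+w_j\tilde u_{e3}}{\tilde u_{e2}}\Big|<9W^2\eta=\frac12 .$$

If it is the second, a symmetric formula determines $w_j$. So on each of the $2r$ edges, one end has as its weight the integer nearest to a ratio of two linear forms in $t$. These forms depend only on the vectors $a_{e\iota}$ and on the weight at the other end.

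We count the weight vectors that admit such a description. There are:

- at most $3^{Dn}$ choices of the edges and their determined ends;
- $W^{2n-2r}$ choices of the other weights;
- $3^{6r^2}$ choices of the vectors $a_{e\iota}$.

Once these are fixed, each determined weight can be read from the signs of $W$ linear forms in $t$. These are the denominator, and the numerator minus $(k+\frac12)$ times the denominator for $1\le k<W$.

The number of sign patterns of $h$ linear forms on $\mathbb R^r$ is at most $\sum_{k\le r}2^k\binom hk\le(2h+1)^r$, by induction on $h$. Here $h=2rW$, which leaves at most $(5rW)^r$ possibilities. The proportion of weight vectors for which Case 2 can occur is therefore at most

$$3^{Dn}\Big(\frac{5r\,3^{6r}}{W}\Big)^r .$$

Since $r\le n/60$ and $W=2^n$, this is at most $3^{Dn}2^{-nr/2}$ for large $n$, and it tends to zero. Any of the remaining weight vectors satisfies the lemma. ■
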